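# Sharp Dirichlet Depth Thresholds for Every Convex Layer of Smooth Log-Concave Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex hull peeling is a classical nonparametric ranking method, and the Dirichlet depth was proposed as a closed-form substitute for such methods in point process data. We show that the substitute determines the peeling, layer by layer, when the number $k$ of events is large. Take $N$ independent realizations, each with $k$ events, of a Poisson process with a fixed positive, $C^2$, log-concave intensity. We construct explicit constants $z_1=1$, $z_2\approx1.22$, $z_3\approx1.41,\ldots$ with the following property, for all $N$ and $m$. With high probability, a given realization lies inside the $m$-th convex hull if its time-rescaled Dirichlet depth exceeds $e^{\epsilon}z_mN^{-1/(k+1)}$, and outside if that depth is below $e^{-\epsilon}z_mN^{-1/(k+1)}$. Here $\epsilon=O(k^{-2/3}\log k)$. A version holds for other processes with a smooth log-concave conditional density. For the Poisson processes above, we derive the distribution of the sample among the layers. We also show that peeling recovers the Dirichlet ranks if and only if $N^{2/(k+1)}/\sqrt k\to\infty$, and that log-concavity cannot be dropped from the threshold result.

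*Keywords:* Point process, Dirichlet depth, Convex hull peeling, Sharp threshold, High dimension

## 1 Introduction

A statistical depth orders observations from the center of a distribution outward. Two of the oldest examples are the halfspace depth (Tukey 1975) and the convex hull peeling depth (Barnett 1976). The latter removes the vertices of the convex hull of the sample, repeats the operation, and records how many rounds a point survives.

Depth for temporal point processes is more recent. Liu and Wu (2017) applied a Mahalanobis depth to the event times given their number. Qi, Chen and Wu (2021) replaced it by the Dirichlet depth, a normalized geometric mean of the inter-event times, and extended it by time rescaling. They observed that peeling could produce contours of a similar shape, but set it aside because of its cost in high dimension. They also listed the shape of depth contours in high dimension as an open topic. Zhou, Ma and Wu (2022) later recovered the same product of inter-event times as a density in log-ratio coordinates.

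The probabilistic theory of peeling has been developed in fixed dimension $k$. Dalal (2004) showed that $N$ uniform points in a ball have order $N^{2/(k+1)}$ layers. Calder and Smart (2020) proved that the rescaled depth converges to the solution of a nonlinear differential equation, multiplied by an undetermined constant. Calka and Quilan (2022, 2024) gave limit theorems for the first layers in a ball and in a simple polytope.

In growing dimension, the literature we know concerns the outermost hull. Dyer, Füredi and McDiarmid (1992) found the sample size at which it fills the cube. For the simplex, Frieze, Pegden and Tkocz (2020) proved a lower bound with exponential rate equal to Euler's constant, and conjectured that the rate is sharp. The outermost hull has since been tied closely to the halfspace depth and the Cramér transform (Brazitikos, Giannopoulos and Pafis 2022; Hayakawa, Lyons and Oberhauser 2023; Brazitikos and Chasapis 2024; Pafis 2026).

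This paper locates *every* layer, for *every* sample size, when $k$ is large and the conditional density is smooth and log-concave. Membership in the $m$-th hull has a sharp threshold on an explicit depth contour, which is a Dirichlet contour in the Poisson case. For the homogeneous process with $m=1$, this is within reach of the work just cited. The new content is the sequence of inner layers.

The difficulty is that a random polytope in high dimension has long spikes. Rare sample points sheltered inside them survive a round of peeling and might distort the next layer. A first-moment count cannot exclude this, and gives the wrong constant already for $m=2$. We show that survival usually requires a second sheltering point. We then carry this gain through all layers by Hölder's inequality, without any independence between the two points' survival.

Sec. 2 defines the depths and the layer constants, Sec. 3 states the results, and Sec. 4 summarizes. All proofs are in the Supplementary Materials.

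## 2 Methods

### 2.1 Notation and Depth Definitions

We take the time domain to be $[0,1]$ and condition on $k$ events. Write $n=k+1$ and
$$S_k=\{s\in\mathbb R^k:0<s_1<\cdots<s_k<1\}.$$
With $s_0=0$ and $s_n=1$, the inter-event times (IETs) are $u_i=s_i-s_{i-1}$, $1\le i\le n$.

The conditional law of a homogeneous Poisson process is the uniform probability $\mu_0$ on $S_k$. We consider conditional laws $\mu=e^V\mu_0$. A Poisson process with intensity $\lambda$ has $V(s)=\sum_{i\le k}\log f(s_i)$, where $f=\lambda/\int_0^1\lambda$.

**Definition 2.1.** The Dirichlet depth and its time-rescaled version for a Poisson process (Qi, Chen and Wu 2021) are
$$D(s)=n\prod_{i=1}^nu_i^{1/n},\qquad D_{TS}(s)=n\prod_{i=1}^n\Big(\int_{s_{i-1}}^{s_i}f\Big)^{1/n}.$$
For a general law we also put $D_V(s)=e^{V(s)/n}D(s)$.

**Definition 2.2.** For a finite set $X\subset\mathbb R^k$, let $K_0=\mathbb R^k$ and $K_{m+1}=\operatorname{conv}(X\cap\operatorname{int}K_m)$. The peeling depth is
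$$h_X(s)=\max\{m:s\in\operatorname{int}K_m\}.$$
We write $h_N$ when $X$ consists of independent realizations $X_1,\ldots,X_N$ with law $\mu$.

### 2.2 The Layer Constants

#### 2.2.1 Definition

Let $\psi=\Gamma'/\Gamma$, and let $\gamma$ be Euler's constant. For $a\ge1$, put
$$\tau(a)=\log a-\psi(a),\qquad \varphi(a)=1-a-\log\Gamma(a)+a\psi(a).$$
The function $\tau$ is positive, and $\varphi$ increases from $-\gamma$ to infinity.

**Definition 2.3.** Set $a_0=1$, and define
$$\varphi(a_{m+1})=\varphi(a_m)+\tau(a_m),\qquad y_m=\varphi(a_m),\qquad z_m=e^{y_m}.$$
The associated step function is $\bar h(z)=\#\{m\ge1:z_m\le z\}$.

#### 2.2.2 Properties

We also use the convex function
$$\chi(a)=\log\Gamma(a)+a-1-a\log a=-\varphi(a)-a\tau(a),$$
whose derivative is $-\tau$.

**Lemma 2.1.**

1. $m+1\le a_m\le m+1.28+\frac12\log(m+1)$ for all $m\ge0$.
2. $y_{m+1}-y_m\asymp1/(m+1)\asymp z_m^{-2}$, and $\bar h(z)=\frac{2\pi}{e}z^2+O(\log(2+z))$.
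3. The product $\prod_{m\ge0}(a_{m+1}-1)/a_m$ is less than $2$, and each factor exceeds $1$.
4. $\Theta_m:=my_m+\sum_{a=1}^m\chi(a)<0.24$ for all $m\ge1$.

The proof is in Part A of the Supplementary Materials.

#### 2.2.3 Illustration

The first values, rounded, are as follows.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_m$ | 2.62 | 3.78 | 4.89 | 5.97 |
| $z_m$ | 1 | 1.22 | 1.41 | 1.56 |
| $e^\gamma z_m$ | 1.78 | 2.18 | 2.50 | 2.78 |

Informally, a hyperplane tangent to the contour $N^{1/n}D=z_{m+1}$ cuts from the region $N^{1/n}D\ge z_m$ a cap containing about one sample point, on the exponential scale. The recursion thus iterates the floating body construction of Bárány and Larman (1988), as in the affine erosion of Moisan (1998).

## 3 Asymptotic Theory

We make two assumptions on the conditional law.

1. $V$ is concave and twice continuously differentiable on $S_k$.
2. For some $0\le L\le n$, we have $|\nabla V|\le L\sqrt n$ and $\|\nabla^2V\|_{\rm op}\le L$.

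The homogeneous Poisson process has $L=0$. Independence of the events is not required.

**Theorem 3.1.** There are absolute constants $C\ge1$ and $k_0$ such that the following holds for $k\ge k_0$ under Assumptions 1 and 2. Let $N\ge1$, $m\ge1$ and $s\in S_k$, and put
$$Z=N^{1/n}D_V(s),\qquad \epsilon=2C\big(1+(Ln)^{1/3}\big)\frac{\log n}{n}.$$

1. $P(h_N(s)\ge m)\le n^{Cm}(Z/z_m)^{nm}$.
2. If $Z\ge e^\epsilon z_m$, then $P(h_N(s)<m)\le e^{-nm}$.

Consequently,
$$P\big(\bar h(e^{-\epsilon}Z)\le h_N(s)\le\bar h(e^{\epsilon}Z)\big)\ge1-2/n.\tag{3.1}$$

The two statements are proved in Parts C and D. To obtain (3.1), apply the first with $m=\bar h(e^\epsilon Z)+1$, and the second with $m=\bar h(e^{-\epsilon}Z)$ when this is positive.

Unless $\log Z$ is within $\epsilon$ of some $y_m$, (3.1) gives the exact integer value of the peeling depth. For fixed $k\ge k_0$, it also shows that the Calder–Smart limit of $N^{-2/n}h_N(s)$ is within a factor $e^{2\epsilon}$ of $\frac{2\pi}{e}D_V(s)^2$.

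**Corollary 3.2.** For a Poisson process with a fixed positive log-concave intensity $\lambda\in C^2[0,1]$, (3.1) holds for all large $k$ with $Z=N^{1/n}D_{TS}(s)$ and $\epsilon=C_\lambda k^{-2/3}\log k$.

This error is smaller than the fluctuations of $D_{TS}$ in the sample, which have order $k^{-1/2}$. We can therefore compare ranks.

**Theorem 3.3.** In the setting of Corollary 3.2, let $k\to\infty$ and $N=N_k\to\infty$. Let $\Phi$ be the standard normal distribution function.

1. In probability,
$$\sup_{m\ge1}\left|\frac{\#\{i:h_N(X_i)\ge m\}}{N}-\Phi\left(\frac{\log N-n(\gamma+\log z_m)}{\sqrt{n(\pi^2/6-1)}}\right)\right|\to0.$$
2. $P\big(h_N(X_1)>h_N(X_2),\ D_{TS}(X_1)<D_{TS}(X_2)\big)\to0$.
3. $P(h_N(X_1)=h_N(X_2))\to0$ if and only if $N^{2/n}/\sqrt n\to\infty$.

For example, if $N^{1/n}$ converges to a point of $(e^\gamma z_m,e^\gamma z_{m+1})$, all but a vanishing fraction of the sample has depth exactly $m$. Peeling almost never contradicts the Dirichlet order of a pair, but it needs about $k^{k/4}$ realizations to resolve that order.

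The depth $D_{TS}$ is invariant under time warping. Peeling depends on the linear structure of the event times, and its agreement with $D_{TS}$ has an exact boundary.

**Theorem 3.4.** Consider a Poisson process with a fixed positive intensity $\lambda\in C^2[0,1]$. Let $k\to\infty$ and $N^{1/n}\to\infty$. Then
$$N^{-2/n}h_N(s^{(k)})-\frac{2\pi}{e}D_{TS}(s^{(k)})^2\to0\quad\text{in probability}$$
for every sequence $s^{(k)}\in S_k$ if and only if $\lambda$ is log-concave.

The last three results are proved in Part E.

## 4 Summary

For smooth log-concave processes with many events, the peeling depth is an explicit step function of $N^{1/n}D_V$, up to a vanishing relative error in its argument. For such Poisson processes, the time-rescaled Dirichlet depth therefore gives, in $O(k)$ evaluations of the cumulative intensity, the ranking that peeling reaches only with superexponentially many realizations.

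Theorem 3.1 concerns each given realization. It does not assert that the whole polytope $K_m$, spikes included, lies near one contour. We have not computed $C$ or $k_0$, and intensities vanishing at an endpoint, such as $1-\cos2\pi t$, are not covered. The limiting peeling depth for intensities that are not log-concave is not determined here.

## Supplementary Materials

In Parts B–D, $n$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants that may change from line to line.

### Part A. Proof of Lemma 2.1

We use the standard truncations of Stirling's series (Alzer 1997):
$$\frac1{2a}<\tau(a)<\frac1{2a}+\frac1{12a^2},\qquad
\frac1{2a}+\frac1{6a^2}-\frac1{30a^4}<\varphi'(a)=a\chi''(a)<\frac1{2a}+\frac1{6a^2}.\tag{A.1}$$
The functional equation of $\Gamma$ gives $\varphi(a+1)=\varphi(a)+1/a-\tau(a)$. Hence
$$\int_{a_m+1}^{a_{m+1}}\varphi'=2\tau(a_m)-\frac1{a_m}\in\Big(0,\frac1{6a_m^2}\Big),\tag{A.2}$$
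and in particular $a_{m+1}>a_m+1$.

For $m=0$ the integral equals $2\gamma-1=0.1544\ldots$. By (A.1), $\int_2^{2.6}\varphi'<0.151$ and $\int_2^{2.625}\varphi'>0.155$. Thus $2.6<a_1<2.625$.

For $m\ge1$, write $a=a_m\ge m+1.6$. Since $\varphi'(t)\ge1/(2t)$, (A.2) gives
$$\log\frac{a_{m+1}}{a+1}\le\frac1{3a^2}.\tag{A.3}$$

*Statement 1.* Put $d_m=a_m-m-1$. For $m\ge1$,
$$d_{m+1}-d_m\le(a+1)\big(e^{1/(3a^2)}-1\big)\le\frac1{2a}\le\frac12\log\frac{m+2}{m+1}.$$
Therefore $d_m\le0.625+\frac12\log\frac{m+1}2\le0.28+\frac12\log(m+1)$.

*Statement 2.* We have $y_{m+1}-y_m=\tau(a_m)$. Stirling's formula gives $\varphi(a)=\frac12\log(ea/2\pi)+O(1/a)$, so $z_m^2=\frac e{2\pi}m+O(\log(m+2))$. Both claims follow.

*Statement 3.* For $t\ge a+1$ we have $1/(t-1)\le(a+1)/(at)$. By (A.3), for $m\ge1$,
$$\log\frac{a_{m+1}-1}{a}\le\frac{a+1}{3a^3}.$$
The right side is convex and decreasing in $a$. Its sum over $m\ge1$ is therefore at most $\int_{2.1}^\infty(t+1)/(3t^3)\,dt<0.2$. The product is at most $1.625\,e^{0.2}<2$.

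*Statement 4.* We have $\Theta_1=0$. For $m\ge1$, Taylor's formula and (A.1) give
$$\Theta_{m+1}-\Theta_m=\chi(m+1)-\chi(a_m)-\chi'(a_m)(m+1-a_m)\le\frac7{24}\frac{d_m^2}{(m+1)^2}.$$
The sums over $j\ge2$ of $j^{-2}$, $j^{-2}\log j$ and $j^{-2}\log^2j$ are $\zeta(2)-1<0.65$, $-\zeta'(2)<0.94$ and $\zeta''(2)<2$. Hence
$$\Theta_m\le\tfrac7{24}\big(0.28^2\cdot0.65+0.28\cdot0.94+0.5\big)<0.24.\qquad\square$$

### Part B. Preliminaries

**Peeling.** We use four properties.

- **(H1)** $h_X$ increases with $X$.
- **(H2)** If $Y\subset X$ and $x\in\operatorname{int}\operatorname{conv}Y$, then $h_X(x)\ge1+\min_Yh_X$.
- **(H3)** If $h_X(x)\ge m+1$, every open halfspace with $x$ on its boundary contains a point of $X$ of depth at least $m$.
- **(H4)** Deleting points of depth at least $m$ does not change $K_1,\ldots,K_m$.

The first follows by induction on the layers, and the next two follow from the definition. The last holds by induction because the deleted points are not vertices of these hulls.

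Put $p_m(x)=P(h_N(x)\ge m)$. Given that one or two specified sample points occupy specified positions, (H4) and (H1) bound the probability that they all have depth at least $m$ by the minimum of $p_m$ over those positions. In particular, (H3) gives
$$p_{m+1}(x)\le N\int_Hp_m\,d\mu\tag{B.1}$$
for every open halfspace $H$ with $x\in\partial H$.

**Relative coordinates.** Put
$$g=Ne^VD^n,\qquad F=-\log g,\qquad \nu=D^{-n}\mu_0.$$
Then $g(s)=Z^n$ and $N\mu=g\nu$. The function $F$ is strictly convex and tends to infinity at $\partial S_k$.

Fix $x\in S_k$ with IETs $u$. Describe another point $x'$, with IETs $u'$, by $\xi_i=u_i'/u_i-1$, so that $\xi\in u^\perp\subset\mathbb R^n$. Then
$$F(x')-F(x)=\ell+B(\xi)+R,\qquad 0\le R\le\tfrac L2|x'-x|^2,\tag{B.2}$$
where
$$\ell=\nabla F(x)\cdot(x'-x),\qquad B(\xi)=\sum_i\beta(\xi_i),\qquad \beta(t)=t-\log(1+t).$$
We set $\beta=\infty$ on $(-\infty,-1]$. We regard $\ell$ as a linear functional of $\xi\in u^\perp$, with norm $\|\ell\|$.

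The formula $\beta(t)=t^2\int_0^1v(1+vt)^{-1}dv$ shows that $\beta(t)/t^2$ decreases. It gives
$$B(\xi)\ge\beta(|\xi|),\qquad \beta(t)\ge\frac{t^2}{2(1+t_+)},\qquad \beta(t)\le t^2\ \text{ for }t\ge-\tfrac12.\tag{B.3}$$

With $d\xi$ denoting Lebesgue measure on $u^\perp$, a change of variables gives
$$\nu(dx')=\frac{c_n\,d\xi}{|u|\prod_i(1+\xi_i)},\qquad c_n=\frac{k!}{n^n}\le e^{-k}.\tag{B.4}$$

**A moment inequality.** For $a\ge1$, the Dirichlet integral and Stirling's formula give
$$M(a):=\int D^{n(a-1)}d\mu_0=\frac{n^{n(a-1)}\Gamma(n)\Gamma(a)^n}{\Gamma(na)},\qquad
\sqrt a\,e^{n\chi(a)}\le M(a)\le2\sqrt a\,e^{n\chi(a)}.\tag{B.5}$$
Stirling's formula also gives $e^{1+\chi(a)}\ge\sqrt{2\pi/a}$.

Let $w\in S_k$ have IETs proportional to $1+\xi_i$. In the coordinates $\log(u_i'/u_n')$, the measure $\nu$ is a multiple of Lebesgue measure and $x'\mapsto w$ is a translation. So this map preserves $\nu$. Moreover $B(\xi)=n\beta(\bar\xi)-n\log D(w)$, where $\bar\xi$ is the average of the $\xi_i$. Hence $\int e^{-aB}d\nu\le M(a)$, and (B.2) yields
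$$N\int_{S_k}e^{a\ell}g(x')^{a-1}\,\mu(dx')\le M(a)\,g(x)^a.\tag{B.6}$$

Let $H_x=\{\ell>0\}$. If $\nabla F(x)=0$, let $H_x$ be any open halfspace with $x$ on its boundary. In either case $\ell\ge0$ on $H_x$. Induction with (B.1) and (B.6) gives
$$p_m(x)\le Q_m(x):=g(x)^m\prod_{a=1}^mM(a).\tag{B.7}$$
For $m=2$, this is exponentially small only below the level $Z=2/\sqrt e\approx1.213$, whereas $z_2\approx1.225$. Part C closes this gap for all $m$.

### Part C. Proof of Theorem 3.1, Statement 1

**Step 1: a second halfspace.** For $x'\in H_x\cap S_k$, let $\tilde x=x-t(x'-x)$ minimize $F$ on the line through $x$ and $x'$. Then $t\ge0$. Call $x'$ *steep* if $t>1$.

If $x'$ is not steep, convexity gives $F(\tilde x)\ge F(x)-t\ell$, and hence
$$g(\tilde x)\le e^\ell g(x).\tag{C.1}$$
Let $\tilde H=H_{\tilde x}$. Its boundary contains the whole line; if $\nabla F(\tilde x)=0$, choose it that way. By (H3), if $h_N(x)\ge m+1$, then $\tilde H$ contains a sample point $x''\ne x'$ of depth at least $m$.

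**Step 2: steep points are rare.** We claim that for every integer $a\ge1$,
$$N\int_{\rm steep}g^{a-1}d\mu\le\eta\,M(a)g(x)^a,\qquad \eta:=3n\,(0.76)^n.\tag{C.2}$$

If $x'$ is steep, then $2x-x'\in S_k$, so all $|\xi_i|<1$. The derivative of $v\mapsto F(x+v(x'-x))$ is nonnegative at $v=-1$ and equals $\ell$ at $v=0$. As $V$ is concave, it follows that
$$\ell\ge\sum_i\frac{\xi_i^2}{1-\xi_i}.$$
By (B.2) and (B.4), the left side of (C.2) is at most $g(x)^ac_n|u|^{-1}\int\prod_if_a(\xi_i)\,d\xi$, where
$$f_a(t)=\frac{\mathbf 1_{|t|<1}}{1+t}\exp\Big(-a\Big[\frac{t^2}{1-t}+\beta(t)\Big]\Big).$$

For $|t|<1$ we have $f_1(t)=e^{-t/(1-t)}\le1-t$. Since $\beta(t)\ge t^2/2-t^3/3$,
$$\frac{t^2}{1-t}+\beta(t)\ge t^2\Big(\frac1{1-t}+\frac{1-t}3+\frac16\Big)\ge1.3\,t^2.$$
Thus $f_a\le2$, and
$$\int f_a\le\int_{-1}^1e^{-1.3(a-1)t^2}dt\le0.76\,e^{1+\chi(a)}.$$
The last inequality is checked in three cases.

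- For $a=1$, it reads $2\le0.76e$.
- For $a=2$, five terms of the alternating series show that the integral is below $1.4<0.76e^2/4$.
- For $a\ge3$, the integral is at most $\sqrt{\pi/(1.3(a-1))}\le0.76\sqrt{2\pi/a}$.

Choose $i$ with $u_i\ge1/n$, and parametrize $u^\perp$ by the other coordinates. Then $d\xi/|u|=u_i^{-1}\prod_{j\ne i}d\xi_j$, and we obtain the bound $2n\,(0.76e^{\chi(a)})^kg(x)^a$. Since $e^{-\chi(a)}\le1.1\sqrt a$, (B.5) proves (C.2).

**Step 3: induction over the layers.** Define
$$J_m=2\prod_{j<m}\frac{a_j}{a_{j+1}-1},\qquad \theta_m=J_m(a_m-1).$$
By Lemma 2.1, $1\le J_m\le2$ and $\theta_{m+1}=J_ma_m\ge m+1$. Put $b_0=1$ and $b_{m+1}=4b_mM(a_m)^{J_m}$. We claim that
$$p_m\le\max\{b_mg^{\theta_m},\ 6^m\eta Q_m\}\quad\text{on }S_k.\tag{C.3}$$

This holds for $m=0$ because $\theta_0=0$. Assume it for $m$, and let $U$ be the set where the first term attains the maximum. Fix $x$, and write
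$$a=a_m,\qquad J=J_m,\qquad \kappa=M(a)g(x)^a.$$

If $h_N(x)\ge m+1$, there is a sample point $x'\in H_x$ of depth at least $m$. We distinguish five cases, and bound the probability of each by the expected number of points or pairs that realize it.

*(i) $x'$ is steep.* By (B.7) and (C.2), the probability is at most $\eta Q_{m+1}(x)$.

*(ii) $x'\notin U$.* By (C.3) and (B.6), it is at most $6^m\eta Q_{m+1}(x)$.

*(iii) $x'\in U$ and $g(x')^{a-1}\le\kappa$.* Here $p_m(x')\le b_m\kappa^{J-1}g(x')^{a-1}$, because $J\ge1$. By (B.6), the probability is at most $b_m\kappa^J$.

In the remaining cases, $x'\in U$ is not steep and $g(x')^{a-1}>\kappa$. Take $x''\in\tilde H$ from Step 1.

*(iv) $x''\in U$.* Since $1\le J\le2$,
$$\min\{p_m(x'),p_m(x'')\}\le p_m(x')^{1-1/J}p_m(x'')^{1/J}\le b_m\kappa^{J-2}g(x')^{a-1}g(x'')^{a-1}.$$
By (B.6) at $\tilde x$ and (C.1),
$$N\int_{\tilde H}g^{a-1}d\mu\le M(a)g(\tilde x)^a\le e^{a\ell}\kappa.$$
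Integrating next in $x'$ by (B.6) gives another factor $\kappa$. The probability is at most $b_m\kappa^J$.

*(v) $x''\notin U$.* Using $m+1\le a$ and $\ell\ge0$, we get
$$N\int_{\tilde H\setminus U}p_m\,d\mu\le6^m\eta Q_{m+1}(\tilde x)\le6^m\eta Q_{m+1}(x)\,\frac{e^{a\ell}g(x')^{a-1}}{\kappa}.$$
Integrating in $x'$ by (B.6), the probability is at most $6^m\eta Q_{m+1}(x)$.

Altogether,
$$p_{m+1}(x)\le2b_m\kappa^J+3\cdot6^m\eta Q_{m+1}(x).$$
A sum of two terms is at most twice their maximum, so (C.3) follows for $m+1$.

**Step 4: the range $m\le n$.** Put $\rho=g(s)/z_m^n=(Z/z_m)^n$. We may assume $\rho\le1$.

Definition 2.3 gives $\chi(a_j)=(a_j-1)y_j-a_jy_{j+1}$, and therefore
$$J_j\chi(a_j)=\theta_jy_j-\theta_{j+1}y_{j+1}.$$
For $j<m$ we have $a_j\le2n$. By (B.5), the product defining $b_m$ telescopes to give
$$b_mg(s)^{\theta_m}\le(32n)^m\rho^{\theta_m}\le(32n\rho)^m.$$
Also, since $0.76e^{0.24}<1$, Lemma 2.1 gives
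$$6^m\eta Q_m(s)\le3n(12\sqrt n)^m(0.76e^{\Theta_m})^n\rho^m\le(36n^{3/2}\rho)^m.$$
Statement 1 follows for $m\le n$.

**Step 5: the range $m>n$.** Here $e^{n\Theta_m}\le e^m$, so a first-moment count suffices. We only need to remove the factor $\sqrt a$ in (B.5).

First we find a concave $V^*$ with $V\le V^*\le V+2$ whose associated function $F^*$ satisfies
$$F^*(s)\ge\min F^*+n^{-12}.\tag{C.4}$$

- Suppose one of the first two IETs of $s$ is at most $n^{-5}$. Take $V^*=V$, and move $s$ a fraction $n^{-3}$ of the way to the barycenter. That IET is multiplied by at least $n$, the others by at least $1-n^{-3}$, and $V$ changes by at most $1/n$. So $F$ decreases by at least $1$.
- Otherwise take $V^*(x)=V(x)+1\pm x_1$, with the sign chosen so that $|\partial_1F^*(s)|\ge1$. Within distance $n^{-11}$ of $s$ in the first coordinate, $\partial_1^2F^*\le9n^{10}$. A downhill move of that length gives (C.4).

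Define $g^*$, $\ell$ and $H_x$ using $V^*$, and let $\Omega=\{F^*\ge F^*(s)\}$. If $x\in\Omega$, convexity gives $H_x\cap S_k\subset\Omega$. When $\|\ell\|\le1/2$, (B.2) and (B.3) give
$$F^*(x)-\min F^*\le\sup_{v\ge0}\big(\|\ell\|v-\beta(v)\big)=\beta(-\|\ell\|)\le\|\ell\|^2.$$
Hence $\|\ell\|\ge n^{-6}$ for all $x\in\Omega$.

We claim that for $x\in\Omega$ and $a\ge1$,
$$\int_{H_x}e^{-a(\ell+B)}d\nu\le n^Ce^{n\chi(a)}.\tag{C.5}$$
For $a\le n^4$, the left side is at most $M(a)$, and (B.5) applies. Let $a>n^4$.

On $\{|\xi|>1/n\}$ we have $B\ge1/(4n^2)$. This region contributes at most
$$e^{-(a-1)/(4n^2)}M(1)\le e^{-n}a^{-n/2}.$$
On $\{|\xi|\le1/n\}$ we have $B\ge|\xi|^2/(2+2/n)$, and the density in (B.4) is at most $4\sqrt n\,c_n$. Integrate $e^{-a\ell}$ in the direction of $\ell$, and the Gaussian bound in the other $k-1$ directions. This region contributes at most
$$\frac{4\sqrt n\,c_n}{a\|\ell\|}\Big(\frac{2\pi(1+1/n)}a\Big)^{(k-1)/2}\le n^Ce^{-n}(2\pi/a)^{n/2}.$$
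This proves (C.5).

Finally, $N\mu\le g^*\nu$ and $g^*\le e^2g$. Iterating (B.1) within $\Omega$ gives
$$p_m(s)\le n^{Cm}g^*(s)^m\exp\Big(n\sum_{a=1}^m\chi(a)\Big)\le(e^2n^C\rho)^me^{n\Theta_m}\le(e^3n^C\rho)^m.\qquad\square$$

### Part D. Proof of Theorem 3.1, Statement 2

Besides the Brunn–Minkowski inequality, we use three published results.

- Every halfspace whose boundary contains the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum 1960).
- A linear functional $Y$ of a uniform point in a convex body satisfies $\mathbb EY^2\le C(\mathbb E|Y|)^2$ (Borell 1974).
- Suppose every closed halfspace containing $x\in\mathbb R^k$ has probability at least $\alpha>0$ under some law. Then the convex hull of at least $(3k+1)/\alpha$ independent points from that law contains $x$ with probability at least $1/2$ (Hayakawa, Lyons and Oberhauser 2023).

Put $r=1+\lceil(Ln)^{1/3}\rceil$, so that $L/r^2\le r/n$.

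**Lemma D.1.** If $j\ge1$ and $\nabla F(x)\ne0$, then
$$N\mu\big\{x'\in H_x:g(x')\ge(z_{j-1}/z_j)^ng(x)\big\}\ge n^{-Cr}g(x)z_j^{-n}.$$

*Proof.* Put $a=a_{j-1}$ and $T=n\tau(a)\le n$. The set in question is $\{\ell>0,\ F(x')\le F(x)+T\}$.

**Step 1: the volume of a Dirichlet region.** Let $q(t)=\mu_0(-n\log D\le t)$. By Brunn–Minkowski, $q^{1/k}$ is concave on $[0,\infty)$. Hence $q(t)\le q(T)e^{\theta(t-T)}$ for all $t\ge0$, for some $\theta\in[0,k/T]$. With $b=1+\theta+1/T$,
$$M(b)=(b-1)\int_0^\infty q(t)e^{-(b-1)t}dt\le(1+\theta T)q(T)e^{-\theta T}\le en\,q(T)e^{-(b-1)T}.$$
Convexity of $\chi$ gives
$$\chi(b)+(b-1)\tau(a)\ge\chi(a)+(a-1)\tau(a)=-y_j.$$
Since $b\ge\max(1,1/T)$, (B.5) now yields
$$q(T)\min(1,\sqrt T)\ge z_j^{-n}/(en).\tag{D.1}$$

Let $T_0=T/(1+C_0r/n)$, with an absolute constant $C_0$ to be fixed below. Concavity of $q^{1/k}$ gives $q(T_0)\ge e^{-C_0r}q(T)$. Put
$$A=\{\xi\in\mathbf 1^\perp:B(\xi)\le T_0\}.$$
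We write $|\cdot|$ for the volume of a set in its own dimension. By (B.4) at the barycenter, $q(T_0)=c_n\sqrt n\,|A|$. On $A$ we have $\xi_i\le n-1$, so (B.3) gives $|\xi|\le\varrho:=\sqrt{2nT_0}$.

**Step 2: a section on which $V$ is nearly linear.** Let $\xi$ be uniform on $A$. By permutation symmetry, it has mean zero, and its covariance is a multiple of the projection onto $\mathbf1^\perp$. Jensen's inequality gives
$$\beta(\mathbb E|\xi_1|)\le\mathbb E\beta(\xi_1)\le T_0/n\le1.$$
By (B.3) and Borell's inequality, the covariance has norm at most $C_1T_0/n$, where $C_1$ does not depend on $C_0$.

Divide $[0,1)$ into $r$ equal cells. Let $i^*$ be the index of the first event of $x$ in the cell containing $x_i$. Define
$$W(\xi)=\sum_{i=1}^k\Big(\sum_{i^*<l\le i}u_l\xi_l\Big)^2.$$
The coefficients in each inner sum add up to at most $1/r$, so $\mathbb EW\le C_1T_0/r^2$. The convex set $A'=A\cap\{W\le4C_1T_0/r^2\}$ therefore has at least $3/4$ of the volume of $A$. By Grünbaum's inequality, every halfspace with $0$ on its boundary meets $A'$ in volume at least $|A|/10$.

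Let $E$ be the subspace of $\mathbf1^\perp\cap u^\perp$ on which $\ell=0$ and $\sum_{l\le i^*}u_l\xi_l=0$ for all $i$. It has the same codimension $d$ in $\mathbf1^\perp$ and in $u^\perp$, and $1\le d\le r+2$. Since $x_i'-x_i=\sum_{l\le i}u_l\xi_l$, we have $|x'-x|^2=W(\xi)$ on $E$.

We next use a variant of the section inequality of Spingarn (1993). The function $v\mapsto|A'\cap(v+E)|$ on $\mathbf1^\perp\cap E^\perp$ is quasi-concave. The set where it exceeds its value at $0$ is convex and misses $0$, so it misses an open halfspace with $0$ on its boundary. Integrating over that halfspace gives
$$|A'\cap E|\ge\frac{|A|}{10\,\omega_d\varrho^d},\tag{D.2}$$
where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$.

**Step 3: thickening the section.** On $u^\perp$ we have $|x'-x|\le\sqrt n|\xi|$, and hence $\|\ell\|\le\sqrt n+Ln\le2n^2$. Put $\delta=\sqrt{T_0}/n^3$ and
$$Y=\{v\in u^\perp\cap E^\perp:|v|\le\delta,\ 0<\ell(v)\le T_0/n\}.$$
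The functional $\ell$ is nonzero on this $d$-dimensional space. On the ball of radius $\delta$, it has a symmetric unimodal distribution and is bounded by $2\sqrt{T_0}/n$. Therefore
$$|Y|\ge\tfrac14\min(1,\sqrt{T_0})\,\omega_d\delta^d.\tag{D.3}$$

Consider the points $\xi=(1-1/n)\zeta+v$, with $\zeta\in A'\cap E$ and $v\in Y$. By convexity and (B.3),
$$B(\xi)\le(1-1/n)T_0+B(nv)/n\le T_0,$$
so they describe points $x'\in S_k$. They satisfy $0<\ell\le T_0/n$ and
$$R\le L\big(W(\zeta)+n\delta^2\big)\le(4C_1+1)T_0r/n.$$
With $C_0=4C_1+2$, all of them lie in the set of the lemma.

At these points $|\sum_i\xi_i|\le1$. By (B.2) and (B.4), the density of $N\mu$ with respect to $d\xi$ is
$$g(x)c_n|u|^{-1}e^{-\ell-R-\sum_i\xi_i}\ge g(x)c_ne^{-Cr}.$$
By (D.2), (D.3) and $\delta/\varrho\ge n^{-4}$, their volume is at least $n^{-Cr}|A|\min(1,\sqrt{T_0})$. Their mass is thus at least $n^{-Cr}g(x)q(T)\min(1,\sqrt T)$. Now apply (D.1). $\square$

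**Completion of the proof.** We surround points recursively, in the spirit of the tree strategy of Calder and Smart (2020).

Let $m'=m+\lfloor m/n\rfloor$. For $j\ge m$ we have $y_{j+1}-y_j\le1/m$, so $z_{m'}^n\le ez_m^n$. For a large absolute constant $C_2$, define the compact convex sets
$$\Omega_j=\{g\ge n^{C_2r}z_j^n\},\qquad 0\le j\le m'.$$
If the constant in $\epsilon$ is large enough, the hypothesis gives $g(s)>n^{C_2r}z_{m'}^n$.

Let $1\le j\le m'$, and let a closed halfspace $H$ meet $\Omega_j$. Let $x_0$ be the point of $\Omega_j$ farthest in the direction of the inward normal of $H$. Then $g(x_0)=n^{C_2r}z_j^n$, $\nabla F(x_0)\ne0$, and $H_{x_0}\subset H\setminus\Omega_j$. Lemma D.1 gives
$$N\mu\big(H\cap(\Omega_{j-1}\setminus\Omega_j)\big)\ge n^4.\tag{D.4}$$
In particular $N\ge m'n^4$.

Let $\Pi$ be a Poisson process on $S_k$ with intensity $N\mu/2$. It can be coupled to lie inside the sample, except with probability at most $e^{-N/6}$. Its restrictions $\Pi_j$ to the shells $\Omega_{j-1}\setminus\Omega_j$ are independent.

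Fix $x\in\Omega_j$, and split $\Pi_j$ into $16n^2$ independent, identically distributed Poisson processes. Let $\sigma$ be the total intensity of each. By (D.4), each gives intensity at least $6n$ to every closed halfspace containing $x$.

By Chebyshev's inequality, each has at least $\sigma/2$ points with probability at least $1/2$. The theorem of Hayakawa, Lyons and Oberhauser, with $\alpha=6n/\sigma$, then shows that its hull contains $x$ with probability at least $1/4$. Hence
$$P(x\notin\operatorname{conv}\Pi_j)\le(3/4)^{16n^2}\le e^{-4n^2}.$$
When $x\in\operatorname{conv}\Pi_j$, Carathéodory's theorem and absolute continuity place $x$, almost surely, in the interior of a simplex with $n$ vertices in $\Pi_j$.

Let $h^{(j)}$ be the peeling depth for $\Pi_1\cup\cdots\cup\Pi_j$, and put
$$e_j=\sup_{x\in\Omega_j}\mathbb E\exp\big(4n^2(j-h^{(j)}(x))\big),\qquad e_0=1.$$
If the simplex exists, (H1) and (H2) show that $h^{(j)}(x)$ is at least one plus the minimum of $h^{(j-1)}$ over its vertices. Otherwise we use $h^{(j)}(x)\ge h^{(j-1)}(x)$. The vertices lie in $\Omega_{j-1}$, and $\Pi_j$ is independent of $h^{(j-1)}$. Bounding a maximum by a sum gives
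$$e_j\le ne_{j-1}+e^{-4n^2}e^{4n^2}e_{j-1}=(n+1)e_{j-1}.$$
Since $m'\le2m$ and $m'-m+1\ge m/n$, Markov's inequality yields
$$P(h_N(s)<m)\le(n+1)^{2m}e^{-4nm}+e^{-N/6}\le e^{-nm}.\qquad\square$$

### Part E. Proofs for Poisson Processes

**Proof of Corollary 3.2.** Let $L$ bound the first two derivatives of $\log f$ in absolute value. Both assumptions hold for large $k$. Also $|\log f|\le L$, because $f$ takes the value $1$.

By the mean value theorem, $D_{TS}^n=D^n\prod_{i=1}^nf(t_i)$ for some $t_i\in[s_{i-1},s_i]$. Therefore
$$n|\log D_{TS}-\log D_V|\le L\sum_{i\le k}u_i+|\log f(t_n)|\le2L.$$
This error is absorbed into $\epsilon$. $\square$

**Proof of Theorem 3.3.** Put $Z_i=N^{1/n}D_{TS}(X_i)$. The rescaled IETs are distributed as independent standard exponential variables divided by their sum. The central limit theorem and the delta method give the classical limit (Darling 1953)
$$\sqrt n\big(\log Z_i-n^{-1}\log N+\gamma\big)\Rightarrow\mathcal N(0,\pi^2/6-1).\tag{E.1}$$

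By (H1) and (H4), $h_N(X_i)$ equals the depth of $X_i$ with respect to the other $N-1$ points. Call $i$ *good* if
$$\bar h(e^{-\epsilon}Z_i)\le h_N(X_i)\le\bar h(e^\epsilon Z_i).$$
Enlarge $\epsilon$ by $(\log2)/n$ to account for $N-1$. Corollary 3.2 then shows that each $i$ is good with probability at least $1-2/n$. We still have $\epsilon=o(n^{-1/2})$.

*Statement 1.* The fraction of indices that are not good tends to zero in probability. For a good index and every $m\ge1$,
$$Z_i\ge e^\epsilon z_m\ \Longrightarrow\ h_N(X_i)\ge m\ \Longrightarrow\ Z_i\ge e^{-\epsilon}z_m.$$
The $Z_i$ are independent, so their empirical distribution function is uniformly within $O_P(N^{-1/2})$ of the true one. The distribution functions in (E.1) converge uniformly, and the claim follows.

*Statement 2.* If $1$ and $2$ are good, the stated event forces $|\log Z_1-\log Z_2|\le2\epsilon$. By (E.1), this has vanishing probability.

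*Statement 3.* Suppose $N^{2/n}/\sqrt n\to\infty$. With probability tending to one, both indices are good and $Z_1,Z_2\ge N^{1/n}/2$. A tie at depth $m$ then places both $\log Z_i$ in $[y_m-\epsilon,y_{m+1}+\epsilon]$. By Lemma 2.1, this interval has length $2\epsilon+O(N^{-2/n})=o(n^{-1/2})$. So ties have vanishing probability.

Conversely, suppose $N^{2/n}=O(\sqrt n)$ along a subsequence. The interval of radius $n^{-1/2}$ around $n^{-1}\log N-\gamma$ then contains a bounded number of the $y_m$. It therefore contains a subinterval of length $cn^{-1/2}$, for some fixed $c>0$, at distance more than $\epsilon$ from every $y_m$. With probability bounded below, both indices are good and both $\log Z_i$ lie in this subinterval. Their depths are then equal. $\square$

**Proof of Theorem 3.4.** Sufficiency follows from Corollary 3.2, Lemma 2.1 and $D_{TS}\le1$.

For necessity, fix $\alpha\in(0,1)$ and a small $\delta>0$, and put $j=\lfloor\alpha k\rfloor$. For $0<\delta v<t<1-\delta$, let $s^{(k)}(t,v)$ have events at
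$$\frac{\delta v\,i}{k-j}\quad(1\le i\le k-j),\qquad t+\frac{\delta i}{j}\quad(1\le i\le j).$$
This realization is affine in $(t,v)$. As $k\to\infty$, its depth $D_{TS}$ converges to
$$\frac{\delta\,v^{1-\alpha}}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\exp\left(\frac{1-\alpha}{\delta v}\int_0^{\delta v}\log f+\frac\alpha\delta\int_t^{t+\delta}\log f\right).$$

The function $h_N$ is quasi-concave, since its superlevel sets are the convex sets $\operatorname{int}K_m$. The assumed convergence therefore makes the displayed limit quasi-concave in $(t,v)$.

Divide by $\delta$ and let $\delta\to0$. It follows that $v^{1-\alpha}f(t)^\alpha$ is quasi-concave on $(0,1)\times(0,\infty)$. Its superlevel set at $1$ is the epigraph of $f^{-\alpha/(1-\alpha)}$. Thus $f^{-b}$ is convex for every $b>0$, and so is
$$-\log f=\lim_{b\downarrow0}\frac{f^{-b}-1}{b}.\qquad\square$$
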